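\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Where to Drop a Small Fraction of Arcs: The Least Damping for Second-Order Agents on Ring Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ damped second-order agents on a two-directional ring in which $k$ arcs of the reverse cycle are dropped. We ask which placement of the dropped arcs needs the least damping for consensus. If $k/n\to0$ and $k/\ln n\to\infty$, the least critical damping is $(\ln4+o(1))k/n$, and a uniformly random placement attains this value with probability tending to one. Long, equally spaced rings need at least $(\sqrt6-o(1))k/n$. If, in addition, $k\ge\ln^6(n/k)$, a placement built from prime powers beats the random one in the second-order term. Its Laplacian spectrum is asymptotically enclosed by an explicit oval, which is best possible among spectra of height $O(k/n)$.
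\end{abstract}

\section{Introduction}
Rings are the simplest networks in which one-way communication can destabilize agents with inertia. On a two-directional ring, second-order agents reach consensus with any positive damping $\gamma$. In cyclic pursuit \cite{MBF}, where every link is one-way, they fail to do so unless the damping is large enough. A related fragility of directed rings is studied in \cite{TBS}.

Between these extremes lie the ring digraphs, which consist of a Hamiltonian cycle and a part of the reverse cycle. Agaev and Chebotarev \cite{AC} computed their Laplacian characteristic polynomials and showed that the spectrum is never real once three or more reverse arcs are missing. Parsegov and Chebotarev \cite{PC} dropped every second reverse arc, located the spectrum on Cassini ovals, and obtained the size-independent consensus condition $\gamma>\sqrt{6/7}$. Algebraic curves for other periodic patterns were derived in \cite{PCSI}. For weighted cycles, recent papers \cite{KOI,XM} bound the imaginary parts of the eigenvalues from above, using products of the weights and the largest degree.

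These results either treat a prescribed pattern or do not see where the one-way links are. We fix the number $k$ of dropped arcs and ask \emph{where they should be placed, and how little damping is then enough}. To our knowledge, this question has not been studied.

Equal spacing is the obvious candidate, and it is not optimal. For $\ln n\ll k\ll n$ we prove that the optimum is asymptotic to $(\ln4)k/n$ and that almost every placement attains it. In long rings with a large spacing, equal spacing needs over $76\%$ more damping. Finer optimality depends on the arithmetic of the gaps between the dropped arcs. For $k\ge\ln^6(n/k)$, gaps derived from prime powers beat almost all placements, and a transcendental oval takes over the role of the Cassini ovals.

Disorder is known to be capable of stabilizing networks \cite{ZOKM,MZM}. Here it is compared with all possible designs. Describing a non-Hermitian ring spectrum by a level line of a logarithmic potential is a known method \cite{FZ,GK,HC}. The Fourier expansion that we apply to the potential is standard for Erd\H os--Szekeres products \cite{BC}, and the prime-power construction rests on Chebyshev's identity for the von Mangoldt function.

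Section~II fixes the notation. Section~III states the problem and collects the tools. The theorems are proved in Section~IV, which is followed by examples and conclusions.

\section{Notations}
\begin{itemize}
\item $j=\sqrt{-1}$, $\ln^+x=\max\{\ln x,0\}$, and $\E$ is the expectation;
\item $\eps=k/n$ is the density of dropped arcs, and $L=\ln(1/\eps)$;
\item $C$ and $c$ are positive constants that may change from line to line, absolute unless a dependence is indicated;
\item limits are taken along sequences of pairs $(n,k)$, and \emph{whp} means with probability tending to one;
\item $\Lambda(q)=\ln p$ if $q>1$ is a power of a prime $p$, and $\Lambda(q)=0$ otherwise.
\end{itemize}

\section{Preliminaries and Problem Statement}
A \emph{ring} $\G$ has the vertex set $\mathbb Z_n$, all arcs $(i,i-1)$, and all but $k$ of the arcs $(i,i+1)$, where $3\le k<n$. The distances between consecutive dropped arcs are the \emph{gaps} $\ell_1,\dots,\ell_k$; their sum is $n$. With $\mathcal L$ the Laplacian matrix of $\G$, the agents obey
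\begin{equation}\label{eq:sys}
\ddot x+\gamma\dot x=-\mathcal Lx,\qquad\gamma>0.
\end{equation}
Consensus means that all differences of positions and of velocities tend to zero, for all initial conditions.

\subsection{Consensus Region}
The nonzero eigenvalues of $\mathcal L$ have positive real parts. The polynomial $z^2+\gamma z+\lambda$ is Hurwitz exactly when $(\im\lambda)^2<\gamma^2\re\lambda$, which gives the following criterion.

\begin{lemma}[\cite{PT,PC}]
System \eqref{eq:sys} reaches consensus if and only if $\gamma$ exceeds the critical damping
$$
\gamma(\G)=\max_{\lambda}\frac{|\im\lambda|}{\sqrt{\re\lambda}},
$$
where $\lambda$ runs over the nonzero eigenvalues of $\mathcal L$.
\end{lemma}

The problem is to find $\gamma_*(n,k)$, the minimum of $\gamma(\G)$ over all rings with given $n$ and $k$.

\subsection{Characteristic Polynomial}
Put $\lambda=2-2\cos\theta$. To a gap $\ell$ assign the odd number $q=2\ell+1$ and the polynomial
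\begin{equation}\label{eq:Q}
Q_\ell(\lambda)=\frac{\cos(q\theta/2)}{\cos(\theta/2)}=\prod_{r=1}^{\ell}\Big(1-\frac{\lambda}{\mu_r}\Big).
\end{equation}
Its roots $\mu_r=4\sin^2\frac{(2r-1)\pi}{2q}$ satisfy
\begin{equation}\label{eq:roots}
r/(2\ell)\le\sqrt{\mu_r}\le\pi r/\ell .
\end{equation}

\begin{lemma}[{\cite[Theorem~4]{AC}}]\label{lem:AC}
The eigenvalues of $\mathcal L$ are the solutions of $P(\lambda)=1$, where $P=\prod_{i=1}^kQ_{\ell_i}$.
\end{lemma}

The modulus of each factor in \eqref{eq:Q} increases with $|\im\lambda|$, and $|Q_\ell(x)|\ge q$ for $x\ge4$. Hence all eigenvalues have $\re\lambda<4$, and $\gamma(\G)<\gamma$ whenever
\begin{equation}\label{eq:test}
|P(\omega^2+j\gamma\omega)|>1\quad\text{for all }0<\omega\le2.
\end{equation}

\subsection{The Potential}
Throughout, $\theta=t+js$ with $s>0$, and $\sigma=s/\eps$. Define
\begin{equation}\label{eq:f}
f_q(\theta)=\ln|1+e^{jq\theta}|=\re\sum_{m\ge1}\frac{(-1)^{m-1}}{m}e^{jmq\theta}
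\end{equation}
and $F=\frac1k\sum_if_{q_i}$, where $q_i=2\ell_i+1$. By \eqref{eq:Q},
\begin{equation}\label{eq:U}
U(\theta):=\tfrac1k\ln|P(\lambda)|=\sigma+F(\theta)-f_1(\theta).
\end{equation}
We will use the elementary bounds
\begin{gather}
\ln(1-e^{-qs})\le f_q\le\ln2,\quad|\nabla f_q|\le\frac{q}{e^{qs}-1}\le\frac1s,\label{eq:fb}\\
f_1(\theta)\ge\ln(2\cos(t/2))-s/2\quad(|t|<\pi).\label{eq:f1}
\end{gather}

We have $\im\lambda=2\sin t\sinh s$, and every $\lambda$ with $\im\lambda>0$ corresponds to some $t\in(0,\pi)$. Write $\sqrt\lambda=2\sin(\theta/2)=a+jb$, so that $b=2\cos(t/2)\sinh(s/2)$. If $\lambda$ is an eigenvalue, then
\begin{equation}\label{eq:eig}
\gamma(\G)\ge\frac{2|ab|}{\sqrt{a^2-b^2}}\ge2|b|\ge2s|\cos(t/2)|.
\end{equation}

\subsection{Schottky's Theorem}
We use Ahlfors' version, composed with an automorphism of the disc.

\begin{lemma}[\cite{Ahl}]\label{lem:Sch}
If $\varphi$ is holomorphic in the unit disc and omits the values $0$ and $1$, then for $|z|<1$
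$$
\ln|\varphi(0)|\le\frac{1+|z|}{1-|z|}\big(7+\ln^+|\varphi(z)|\big).
$$
\end{lemma}

\section{Main Results}
\subsection{A Lower Bound for Every Placement}
First we show that a point with $U\le0$ forces an actual eigenvalue of the finite ring.

\begin{lemma}\label{lem:find}
Let $k\ge100$, $\sigma\ge100/k$, and $U(t+js)\le0$. Then $\mathcal L$ has an eigenvalue $2-2\cos(t'+js')$ with $|t'-t|<7\eps$ and $s'>\eps(\sigma-100/k)$.
\end{lemma}
\begin{proof}
Let $s_0\ge s$ be the largest zero of $y\mapsto U(t+jy)$. This function is positive for $y>s_0$, and by \eqref{eq:fb} its derivative is at least $1/(2\eps)$ for $y\ge4\eps$. So it is at least $1$ for $y\ge s_0+6\eps$.

Consider the open disc of radius $7\eps$ centered at $t+j(s_0+7\eps-100\eps/k)$. It lies in the upper half-plane, where $P(2-2\cos\theta)\ne0$. We have $\ln|P|\ge k$ at its center and $|P|=1$ at $t+js_0$. If $P$ omitted $1$ in the disc, Lemma~\ref{lem:Sch} would give $k\le7\cdot14k/100$, which is false. Now apply Lemma~\ref{lem:AC}.
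\end{proof}

Let $\nu_q$ be the fraction of indices $i$ with $q_i=q$, and put
$$
E_\delta=\sum_q\nu_q\min\{1,\,5(q\delta)^{-2}\},\qquad0<\delta\le1.
$$

\begin{lemma}\label{lem:avg}
For all real $t_0$ and $s>0$ there is $t$ with $|t-t_0|\le\delta$ and $F(t+js)\le E_\delta$. Moreover,
\begin{equation}\label{eq:low}
\gamma(\G)/\eps\ge\ln4-2E_\delta-C(\delta^2+\eps+1/k).
\end{equation}
\end{lemma}
\begin{proof}
Average \eqref{eq:f} over $t$ with the triangular density on $[t_0-\delta,t_0+\delta]$. Its Fourier transform at $mq$ has modulus at most $4(mq\delta)^{-2}$. So the average of $f_q$ is at most $5(q\delta)^{-2}$, and it is also at most $\ln2$. This proves the first claim.

Take $t_0=0$ and $\sigma=\ln2-E_\delta-\delta^2-\eps$. If $\sigma\le100/k$, then \eqref{eq:low} is trivial. Otherwise $k>100$, and \eqref{eq:U}, \eqref{eq:f1} give $U(t+j\eps\sigma)\le0$ for some $|t|\le\delta$. Lemma~\ref{lem:find} and \eqref{eq:eig} yield \eqref{eq:low}.
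\end{proof}

Thus only short gaps can push $\gamma(\G)/\eps$ noticeably below $\ln4$. However, many equal short gaps create a multiple root of $P$, and this drives eigenvalues away from the real axis.

\begin{theorem}\label{th:low}
Every ring with sufficiently small $\eps$ satisfies
$$
\gamma(\G)\ge\eps\big(\ln4-CL^{-2/3}-C/k\big).
$$
\end{theorem}
\begin{proof}
We may assume that $k\ge200$ and $\gamma(\G)\le2\eps$. For odd $q\ge3$ and $\theta=\pi/q+j\eps\sigma$ we have $f_1\ge0$ and $f_q\le\ln(q\eps\sigma)$, so
\begin{equation}\label{eq:res}
U(\pi/q+j\eps\sigma)\le\sigma+\ln2+\nu_q\ln(q\eps\sigma).
\end{equation}
For $\sigma=2$ the left-hand side is positive. Otherwise Lemma~\ref{lem:find} and \eqref{eq:eig} would give $\gamma(\G)\ge3\eps\cos(\pi/6+4\eps)>2\eps$. Hence $\nu_q\le4/L$ for all $q\le L$, and
$$
E_\delta\le C(L\delta)^{-1}+5(L\delta)^{-2}.
$$
Substitute $\delta=L^{-1/3}$ into \eqref{eq:low}.
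\end{proof}

\subsection{Estimates on the Parabola}
To apply \eqref{eq:test}, put $\gamma=2h\eps$ with $1/2\le h\le1$, and $\omega=\eps v$. The parabola becomes
\begin{equation}\label{eq:par}
\lambda=\eps^2\zeta,\quad\zeta=v^2+2jhv,\quad0<v\le2/\eps.
\end{equation}

\begin{lemma}\label{lem:par}
On the curve \eqref{eq:par}, with $0<t<\pi$, we have $s\le2\sqrt\eps$, $|\theta|\le2\eps(v+1)$, and
\begin{equation}\label{eq:sig}
\sigma\cos(t/2)\ge\frac{h}{(1+\eps)\sqrt{1+v^{-2}}}.
\end{equation}
Each root $\mu\le\gamma^2/2$ of $Q_\ell$ contributes a nonnegative term to $\ln|Q_\ell(\lambda)|$. For $v\le V$, the other roots together contribute at least $-C_V\,\eps\ell\,v^2$.
\end{lemma}
\begin{proof}
Since $4\cosh s=|\lambda|+|4-\lambda|\le4+2\im\lambda$, we get $s^2\le4\eps$. The bound on $|\theta|$ follows from $|\sin(\theta/2)|\ge|\theta|/\pi$.

For $\sqrt\lambda=a+jb$ we have $ab=h\eps\omega$ and $a^2=\omega^2+b^2$. Thus $b\le\eps$, and then $b\ge h\eps(1+v^{-2})^{-1/2}$. Also $b\le(1+\eps)s\cos(t/2)$, which proves \eqref{eq:sig}.

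The claim on small roots follows from
\begin{equation}\label{eq:fac}
|1-\lambda/\mu|^2=1+\omega^2(\gamma^2+\omega^2-2\mu)/\mu^2.
\end{equation}
For every root, $|1-\lambda/\mu|$ is at least $1-\omega^2/\mu$, and at least $\im\lambda/|\lambda|\ge(1+V^2)^{-1/2}$. Hence $\ln|1-\lambda/\mu|\ge-C_V\omega^2/\mu$. Finally, by \eqref{eq:roots},
$$
\sum_{\mu_r>\gamma^2/2}\frac1{\mu_r}\le\sum_{r\ge1}\min\Big\{\frac2{\eps^2},\frac{4\ell^2}{r^2}\Big\}\le\frac{C\ell}{\eps}.
$$
\end{proof}

The next lemma controls the long waves of a random ring.

\begin{lemma}\label{lem:exp}
Let $X$ be exponentially distributed with mean $1$. Then $\E\ln|\cos(X\sqrt\zeta)|>0$ for all $v>0$ and $h\ge\ln2$.
\end{lemma}
\begin{proof}
By the product formula for the cosine, the expectation increases with $h$, so let $h=\ln2$. For $\re z\ge0$ put
$$
\beta(z)=\int_0^\infty\frac{e^{-(1+z)y}}{\cosh y}\,dy=\sum_{m\ge1}\frac{2(-1)^{m-1}}{z+2m}.
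$$
Then $|\beta(z)|\le\beta(\re z)\le\beta(0)=\ln2$. For $\re u>0$,
\begin{equation}\label{eq:Phi}
\begin{split}
\Phi(u)&:=\E\ln(1+e^{-2uX})\\
&=\sum_{m\ge1}\frac{(-1)^{m-1}}{m(1+2mu)}=\ln2-\beta(1/u).
\end{split}
\end{equation}
In particular, $\re\Phi\ge0$.

Within this proof write $\sqrt\zeta=\tau+j\sigma$ with $\tau>\sigma>0$, and $r=\sigma/\tau$. From $\tau^2-\sigma^2=v^2$ and $\tau\sigma=hv$ we get $\sigma=hp$, where $p=\sqrt{1-r^2}$. For $u=\sigma-j\tau$,
$$
\frac1u=A+jB,\qquad A=\frac{r^2}{hp(1+r^2)},\qquad B=\frac Ar.
$$
The expectation equals $\sigma-\ln2+\re\Phi(u)$, so we must show that
\begin{equation}\label{eq:goal}
\re\beta(A+jB)<\sigma.
\end{equation}

\emph{Case $r\le0.7$.} Since $A$ increases with $r$, we have $A<0.665<2/3$. On the positive axis $\beta$ is convex, and
$$
\beta(2/3)=3-\ln2-\pi/\sqrt3<0.4931<h-0.2.
$$
Hence $\beta(A)\le h-0.3A$. On the other hand,
$$
\frac{h-\sigma}{A}=h^2\,\frac{p(2-p^2)}{1+p}.
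$$
Here $p>0.7$. The right-hand side decreases on $[0.7,1]$ and is below $0.299$ at $p=0.7$. So $\beta(A)<\sigma$, and \eqref{eq:goal} follows.

\emph{Case $r>0.7$.} The function $1/\cosh y$ is the characteristic function of a real random variable $T$ with $\E T=0$ and $\E T^2=1$. Put $D=1+A$, $w=D+jB$, and $\xi=1/(w+jT)$. Writing $\beta=\beta(A+jB)$, we have
$$
\E\xi=\beta,\quad\E(jT\xi)=1-w\beta,\quad\E|\xi|^2=\re\beta/D.
$$
Bessel's inequality for the orthonormal pair $1,T$ gives
$$
|\beta|^2+|1-w\beta|^2\le\re\beta/D.
$$
Let $N=1+D^2+B^2$. Minimizing the left-hand side over $\im\beta$ and multiplying by $N$, we obtain
$$
(N\re\beta-D)(N\re\beta-D-1/D)\le0.
$$
Thus $\re\beta\le(D+1/D)/N$. This bound is less than $\sigma=A/(A^2+B^2)$ if and only if
\begin{equation}\label{eq:AB}
B^2-A^2<2A/(A+2).
\end{equation}
Now
$$
B^2-A^2=\frac{r^2}{h^2(1+r^2)^2}=\frac{Ap}{h(1+r^2)}.
$$
The middle expression is at most $1/(4h^2)<0.53$, and the last one is less than $0.7A$ for $r>0.7$. The first bound gives \eqref{eq:AB} for $A\ge0.8$, and the second for $A\le0.8$.
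\end{proof}

\subsection{Almost Every Placement Is Asymptotically Optimal}
In a \emph{uniform ring}, the dropped arcs form a uniformly random $k$-subset of the reverse cycle.

\begin{theorem}\label{th:rand}
Let $\eps\to0$ and $k/\ln n\to\infty$. Then
$$
\gamma_*(n,k)=(\ln4+o(1))\,k/n,
$$
and the uniform ring satisfies $\gamma(\G)/\eps\to\ln4$ in probability.
\end{theorem}
\begin{proof}
Fix $h\in(\ln2,1]$. By Theorem~\ref{th:low} and \eqref{eq:test}, it suffices to show that whp $U>0$ on the curve \eqref{eq:par}.

\emph{Step 1: concentration.} Read from a randomly chosen dropped arc, the gaps form a uniformly random composition of $n$ into $k$ parts. This is the law of $k$ independent variables with $\Pr(\ell=i)=\eps(1-\eps)^{i-1}$, $i\ge1$, conditioned on their sum being $n$. The condition has probability
$$
\eps\binom nk\eps^k(1-\eps)^{n-k}\ge\frac{\eps}{n+1}\ge n^{-2}.
$$

Let $\bar F=\E f_{2\ell+1}$ for such a geometric $\ell$, and consider the rectangle $0\le t\le\pi$, $\eps/2\le s\le1$. There $\ln(1-e^{-\eps\ell})\le f_{2\ell+1}\le\ln2$. Since $\Pr(\eps\ell\le x)\le x$, these variables have uniformly exponential tails. For independent gaps and fixed $\eta>0$, Bernstein's inequality gives $\Pr(|F-\bar F|>\eta)\le2e^{-c_\eta k}$ at each point. By \eqref{eq:fb}, a grid of $O_\eta(n^2)$ points controls the whole rectangle. As $k/\ln n\to\infty$, the bound survives both the union over the grid and the conditioning.

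The same argument applies to the fraction of gaps with $\eps\ell_i\le x$, for each fixed $x$. So there are events of probability tending to one on which
\begin{itemize}
\item $F-\bar F\to0$ uniformly on the rectangle;
\item the empirical law of the numbers $\eps\ell_i$ converges weakly to that of $X$ in Lemma~\ref{lem:exp}.
\end{itemize}
Suppose that along some sequence of such rings $U\le0$ at a point of \eqref{eq:par}. Passing to a subsequence, either $v\to\infty$ or $v\to v_0<\infty$. We exclude both cases, taking further subsequences when needed.

\emph{Step 2: $v\to\infty$.} By Lemma~\ref{lem:par}, $\theta$ eventually lies in the rectangle, and $s\to0$. Summing a geometric series in \eqref{eq:f},
$$
\bar F(\theta)=\re\sum_{m\ge1}\frac{(-1)^{m-1}}m\,\frac{\eps\,e^{jm\theta}}{e^{-2jm\theta}-1+\eps}.
$$
The $m$th term has modulus at most $1/(m(1+2m\sigma))$, so limits may be taken termwise. If $\sigma\to\infty$, then $U\to\infty$. Hence we may assume that $\sigma\to\sigma_0<\infty$ and $t\to t_0$. By \eqref{eq:sig}, $\sigma_0\ge h$ and $t_0<\pi$.

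Put $u=-j(\theta-t_0)/\eps$, so that $\re u=\sigma$ and $\eps u\to0$. Terms with $mt_0\notin\pi\mathbb Z$ tend to zero. In the others $e^{-2jm\theta}-1\sim2m\eps u$. Therefore $\bar F\to0$ if $t_0/\pi$ is irrational or $|u|\to\infty$. Otherwise we may assume that $t_0=\pi a/d$ in lowest terms and $u\to u_0$. Writing $m=bd$,
\begin{equation}\label{eq:spike}
\bar F\to-\re\sum_{b\ge1}\frac{(-1)^{b(a+d)}}{bd\,(1+2bd\,u_0)}.
\end{equation}
If $a+d$ is odd, the limit is $\re\Phi(du_0)/d\ge0$ by \eqref{eq:Phi}. If $a+d$ is even, then $a$ is odd, so $t_0\ge\pi/d$, and the limit is at least
$$
-\frac{\pi^2}{12d^2\sigma_0}\ge-\frac{t_0^2}{12\ln2}\ge-\frac{t_0^2}8.
$$
Since $f_1\to\ln(2\cos(t_0/2))\le\ln2-t_0^2/8$, in all cases $\lim U\ge h-\ln2>0$, a contradiction.

\emph{Step 3: $v\to v_0<\infty$.} Let $V=v_0+1$ and
$$
g(x,v)=v^{-2}\ln|\cos(x\sqrt\zeta)|,\quad g(x,0)=\frac{h^2x^4}3-\frac{x^2}2.
$$
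This function is continuous on $[0,\infty)\times[0,V]$.

Fix $K$. By \eqref{eq:Q}, $Q_\ell(\eps^2\zeta)-\cos(\eps\ell\sqrt\zeta)\to0$ uniformly for $\eps\ell\le K$ and bounded complex $\zeta$. For real $v$, the squared modulus of either function is the product of its values at $\zeta=v^2\pm2jhv$. These products are even entire functions of $v$, equal to $1$ at zero. By the maximum principle they differ by $o(1)v^2$ for $|v|\le V$. The second product is bounded away from zero for $v\in[0,V]$, so
$$
\ln|Q_\ell(\lambda)|=v^2\big(g(\eps\ell,v)+o(1)\big)
$$
uniformly for $\eps\ell\le K$ and $0<v\le V$.

This and Lemma~\ref{lem:par} give $g(x,v)\ge-C_Vx$. The product formula for the cosine, with the identity \eqref{eq:fac}, gives $g(x,v)\le C_Vx^4$. Thus $g(X,v_0)$ is integrable. Its mean is positive, by Lemma~\ref{lem:exp} if $v_0>0$, and because $\E g(X,0)=8h^2-1$ if $v_0=0$.

Apply Lemma~\ref{lem:par} to the gaps with $\eps\ell_i>K$. Since $\frac1k\sum_i\eps\ell_i=1=\E X$, weak convergence yields
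$$
\liminf\frac U{v^2}\ge\E[g(X,v_0);X\le K]-C_V\E[X;X>K].
$$
The right-hand side is positive for large $K$, a contradiction.
\end{proof}

\subsection{Prime Powers Beat the Random Placement}
\begin{definition}
For small $\eps$, a \emph{prime ring} is obtained as follows. Draw $q_1,\dots,q_{k-1}$ independently from the odd numbers $q\le1/\eps$, with probabilities $\Lambda(q)/(Mq)$, where $M$ is the normalizing constant. Put $\ell_i=(q_i-1)/2$ for $i<k$, and $\ell_k=n-\sum_{i<k}\ell_i$.
\end{definition}

Always $\ell_k\ge n/2$. We use three classical facts \cite{Apo}: Mertens' estimate, which gives $M=L+O(1)$, Chebyshev's bound $\sum_{q\le x}\Lambda(q)\le Cx$, and the identity $\sum_{q\mid N}\Lambda(q)=\ln N$.

\begin{lemma}\label{lem:prime}
Let $\eps\to0$ and $k\ge L^6$. Whp the prime ring satisfies, for all $0\le t<\pi$ and $\eps^2\le s\le1$,
\begin{equation}\label{eq:prime}
F(\theta)\ge\frac1L\Big(\ln2\,\ln\frac1{|\theta|}-\frac C{\cos(t/2)}-\frac C\sigma\Big).
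\end{equation}
\end{lemma}
\begin{proof}
Put $z=-e^{j\theta}$, so that $f_q=\ln|1-z^q|$ for odd $q$. The sum of $\Lambda(q)$ over the odd divisors of $N$ is $\ln N$ minus $\ln2$ times the number of $i\ge1$ with $2^i\mid N$. Comparing the coefficients of $z^N$, we get
\begin{multline*}
\sum_{q\text{ odd}}\frac{\Lambda(q)}q\ln(1-z^q)\\
=-\sum_{N\ge1}\frac{\ln N}Nz^N-\ln2\sum_{i\ge1}2^{-i}\ln\big(1-z^{2^i}\big).
\end{multline*}
By summation by parts and \eqref{eq:f1}, the first sum on the right has modulus at most $C/|1-z|\le C/\cos(t/2)$. Since $|1-z^{2^i}|\le2^i|\theta|$, the last term, with its sign, has real part at least $\ln2\,\ln(1/|\theta|)-C$. On the left, the terms with $q>1/\eps$ have total real part at most $\eps\sum_q\Lambda(q)e^{-qs}\le C/\sigma$. Dividing by $M=L+O(1)$ and using $|\ln|\theta||\le2L$, we obtain \eqref{eq:prime} with $\E f_{q_1}$ in place of $F$.

On the given rectangle $|f_q|\le3L$, so $F$ differs from the average of $f_{q_1},\dots,f_{q_{k-1}}$ by $O(L/k)$. By Hoeffding's inequality, at each point this average is within $1/L$ of its mean, except with probability $2e^{-ck/L^4}\le2e^{-cL^2}$. A grid of mesh $\eps^2/L$ has $e^{O(L)}$ points, and \eqref{eq:fb} extends the estimate from the grid to the rectangle at a cost of $O(1/L)$.
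\end{proof}

\begin{theorem}\label{th:prime}
Let $\eps\to0$ and $k\ge L^6$. Whp the prime ring satisfies
$$
\gamma(\G)/\eps\le\ln4-(\ln2\,\ln L-C)/L,
$$
whereas whp the uniform ring satisfies
$$
\gamma(\G)/\eps\ge\ln4-C(\sqrt\eps+1/k).
$$
In particular, whp the prime ring needs strictly less damping than the uniform ring.
\end{theorem}
\begin{proof}
Assume \eqref{eq:prime} and put $h=\ln2-(\ln2\,\ln L-C')/(2L)$ with a large constant $C'$. We check that $U>0$ on \eqref{eq:par} in three ranges of $v$. Let $\eta\le1/2$ be a small absolute constant.

\emph{Range $v\le\eta^2$.} By \eqref{eq:roots}, for large $k$ the polynomial $Q_{\ell_k}$ has at least $\eta k/7$ roots $\mu\le\eta^2\eps^2$. By \eqref{eq:fac}, each contributes at least $v^2/(8\eta^4)$ to $\ln|P|$. Lemma~\ref{lem:par} with $V=1$ gives
$$
U\ge v^2\big((56\eta^3)^{-1}-C\big),
$$
which is positive for a suitable $\eta$.

\emph{Range $\eta^2\le v\le\sqrt L$.} By Lemma~\ref{lem:par}, $\sigma\ge c$ and $|\theta|\le4\eps\sqrt L$. Then \eqref{eq:prime} gives $F\ge\ln2-o(1)$, so $U\ge c-o(1)$.

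\emph{Range $v\ge\sqrt L$.} By \eqref{eq:sig}, $\sigma\cos(t/2)\ge h-2/L$. Hence
$$
U\ge\frac{h-C/L}{\cos(t/2)}-\ln2+\frac{\ln2}{2L}\big(\ln L-\ln(L|\theta|^2)\big).
$$
For large $L$ we have $h-C/L\ge1/2$, so the first term is at least $h-C/L+t^2/16$. Using $\ln x\le x/8+2$ and $|\theta|^2\le t^2+4\eps$, we find
$$
U\ge h-\ln2+\frac{\ln2\,\ln L}{2L}-\frac CL>0
$$
if $C'$ is large enough. The first bound now follows from \eqref{eq:test}.

In a uniform composition,
$$
\Pr(\ell_1=i)=\binom{n-i-1}{k-2}\Big/\binom{n-1}{k-1}\le\eps.
$$
Therefore $\E E_\delta\le C\eps/\delta$. For $\delta=\eps^{1/4}$, Markov's inequality gives $E_\delta\le\sqrt\eps$ whp, and \eqref{eq:low} proves the second bound.
\end{proof}

\begin{remark}
The upper bounds in Theorems~\ref{th:rand} and~\ref{th:prime} come from \eqref{eq:test}. Repeating a pattern $m$ times replaces $P$ by $P^m$ and preserves \eqref{eq:test}. As in \cite{PC}, the same damping therefore works for any number of repetitions.
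\end{remark}

\subsection{The Thinnest Spectrum}
The constant $\ln4$ comes from the oval $|\im\lambda|=\eps Y(\re\lambda)$, where
$$
Y(x)=\tfrac12\sqrt{x(4-x)}\,\ln^+(4-x),\qquad0\le x\le4.
$$
Indeed, $\sup_{x>0}Y(x)/\sqrt x=\ln4$. Note that
$$
Y(2-2\cos t)=2\sin t\,\ln^+(2\cos(t/2)),\quad0\le t\le\pi.
$$

\begin{theorem}\label{th:oval}
Let $\eps\to0$.

\emph{(a)} If $k\ge L^6$, then whp all eigenvalues of the prime ring satisfy $|\im\lambda|\le\eps(Y(\re\lambda)+o(1))$, uniformly in $\lambda$.

\emph{(b)} Consider any sequence of rings with $k\to\infty$ whose eigenvalues satisfy $|\im\lambda|\le H\eps$ for a fixed $H$. For every $x\in(0,3)$, these rings have eigenvalues with $\re\lambda\to x$ and $\liminf\im\lambda/\eps\ge Y(x)$.
\end{theorem}
\begin{proof}
(a) Let $\lambda$ be an eigenvalue with $\im\lambda>0$. By Theorem~\ref{th:prime}, $\im\lambda\le4\eps$, so $s\le2\sqrt\eps$ as in Lemma~\ref{lem:par}. Thus $\re\lambda=2-2\cos t+O(\eps)$ and $\im\lambda\sim2\eps\sigma\sin t$. If $\sigma\le L^{-1/2}$, there is nothing to prove. Otherwise $U=0$ and \eqref{eq:prime} give
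$$
\sigma\le f_1(\theta)+\frac C{L\cos(t/2)}+\frac C{\sqrt L}.
$$
The number $1+e^{j\theta}$ is a convex combination of $1$ and $1+e^{jt}$, so $f_1\le\ln^+(2\cos(t/2))$. Multiply by $2\sin t$ and use the uniform continuity of $Y$.

(b) Fix an odd $q\ge3$ and take $\sigma=1+H/\sin(\pi/q)$ in \eqref{eq:res}. The left-hand side is eventually positive, since otherwise Lemma~\ref{lem:find} gives an eigenvalue with $\im\lambda>H\eps$. Hence $\nu_q\to0$, and so $E_\delta\to0$ for each fixed $\delta$.

Write $x=2-2\cos t_0$ with $0<t_0<2\pi/3$. Fix $0<\sigma<\ln(2\cos(t_0/2))$ and then a small $\delta$. By Lemma~\ref{lem:avg}, eventually $U(t+j\eps\sigma)\le0$ for some $t$ with $|t-t_0|\le\delta$. Lemma~\ref{lem:find} gives an eigenvalue with $|t'-t_0|\le\delta+7\eps$ and $s'\ge\eps(\sigma-o(1))$. The hypothesis forces $s'=O(\eps)$. Let $\delta\to0$ and $\sigma\to\ln(2\cos(t_0/2))$ along a diagonal sequence.
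\end{proof}

The oval also solves the placement problem for oscillators.

\begin{corollary}
Let $\eps\to0$ and $k\ge L^6$, and fix $\kappa>0$. For the system $\ddot x+\gamma\dot x+\kappa x=-\mathcal Lx$, the least critical damping over all rings is
$$
\eps\Big(\max_{0\le y\le3}\frac{Y(y)}{\sqrt{\kappa+y}}+o(1)\Big),
$$
and whp the prime ring attains this value.
\end{corollary}
\begin{proof}
The critical damping is now $\max_\lambda|\im\lambda|/\sqrt{\kappa+\re\lambda}$. Theorem~\ref{th:oval}(a) gives the upper bound. Consequently, optimal rings have $|\im\lambda|=O(\eps)$, and (b) gives the lower bound.
\end{proof}

\section{Numerical Examples}
The values below come from explicit formulas; no simulation is involved.

\emph{Equal spacing.} Repeat a fixed pattern of gaps $m$ times. Let $S_1$ and $S_2$ be the sums of $\mu^{-1}$ and $\mu^{-2}$ over the roots of the polynomials $Q_\ell$ of one period. By Lemma~\ref{lem:AC}, for large $m$ there is a small eigenvalue with
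$$
S_1\lambda+S_2\lambda^2/2+O(\lambda^3)=2\pi j/m.
$$
For this eigenvalue $(\im\lambda)^2/\re\lambda\to2S_1/S_2$. Expanding \eqref{eq:Q} for a single gap gives $S_1=\ell(\ell+1)/2$ and $S_2=S_1(\ell^2+\ell+1)/3$. So rings with all gaps equal to $\ell=1/\eps$ satisfy
$$
\liminf_{m\to\infty}\gamma(\G)\ge\sqrt{\frac6{\ell^2+\ell+1}}.
$$
For $\ell=2$ this is the constant of \cite{PC}. For large $\ell$ it is asymptotic to $\sqrt6\,\eps$, which exceeds the optimum by the factor $\sqrt6/\ln4\approx1.767$.

\emph{Density one half.} Unequal gaps help even at the density considered in \cite{PC}. For alternating gaps $1$ and $3$ we have $S_1=7$ and $S_2=27$. With $\gamma^2=14/27$ and $\lambda=x+j\gamma\sqrt x$, expansion gives
$$
\frac{|Q_1(\lambda)Q_3(\lambda)|^2-1}{x^2}=\Big(x^3-\frac{134}{27}x^2+8x-4\Big)^2+R(x).
$$
Here $R$ is a quartic whose coefficients, from the highest degree down and rounded to three decimals, are $0.316$, $-0.307$, $2.447$, $-4.987$, $4.300$. For $x>0$,
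$$
R(x)\ge x^2(0.3x^2-0.31x+0.4)+(2x^2-5x+4)>0,
$$
so \eqref{eq:test} holds. The exact size-independent threshold of this pattern is therefore $\sqrt{14/27}\approx0.720$, compared with $\sqrt{6/7}\approx0.926$ for the same number of arcs.

\emph{Height of the spectrum.} In the regime of Theorem~\ref{th:oval}(a), the least possible value of $\max|\im\lambda|$ is asymptotic to $\eps\max Y\approx0.952\,\eps$. The uniform ring misses this value. At $\theta=\pi/3+0.6j\eps$, formula \eqref{eq:spike} gives $\lim\bar F<-0.07$, so whp $U<0.6-0.07-\ln\sqrt3<0$. By Lemma~\ref{lem:find}, it has an eigenvalue with $\im\lambda>1.03\,\eps$. For this criterion the prime ring wins already in the leading term.

\section{Conclusions}
For rings with a vanishing fraction $k/n$ of dropped reverse arcs, we have shown the following.
\begin{itemize}
\item If $k/\ln n\to\infty$, the least critical damping is asymptotic to $(\ln4)k/n$, and almost all placements attain it.
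\item If $k\ge\ln^6(n/k)$, prime rings whp need less damping than almost all placements.
\item In the same range, their spectra whp attain the optimal oval, which also determines the least damping for oscillators.
\end{itemize}
The exact second-order term remains open. For $k\ge L^6$, Theorems~\ref{th:low} and~\ref{th:prime} place $\ln4-\gamma_*/\eps$ between constant multiples of $(\ln L)/L$ and $L^{-2/3}$. The optimum at a fixed density, such as $1/2$, is also open.

\end{document}
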